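\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\pf{\noindent{\it Proof.}\ }
\def\qed{\hfill$\Box$\medskip}
\def\step#1{\medskip\noindent{\it #1}\ }
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\ave{\mathop{\mathrm{ave}}}
\def\cp{\stackrel{p}{\rightarrow}}
\def\cd{\stackrel{d}{\rightarrow}}

\title{\bf Scalar-Invariant Test for Regression Coefficients in Exponentially High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article studies the scalar-invariant statistic of Feng (2015) for testing all coefficients of a linear regression. Its asymptotic normality was obtained under a factor model with eight moments and the restriction $d_n=o(n^2)$, where $d_n=p^2/\tr(R^2)$ and $R$ is the correlation matrix of the covariates. For independent factors, we prove that four moments and $\log d_n=o(n)$ suffice, and that neither requirement can be weakened in general. If the standardized covariates also have bounded densities, the dimension is unrestricted. In the original model, where the factors need not be independent, we allow $d_n=O(n^4)$, and $d_n=o(n^6)$ under the null hypothesis. We find the asymptotic distribution for every correlation matrix under null, local and fixed alternatives, and give a critical value that remains valid when the limit is not normal.

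\vspace{0.2cm}\noindent{\bf Keywords}: Chi-square mixture; Efron--Stein inequality; Scale invariance; Self-normalization; $U$-statistics; Ultra-high dimension.
\end{abstract}

\section{Introduction}

In genomic and other large-scale studies, one often asks whether a set of $p$ covariates has any effect on a response observed $n$ times. The $F$-test is unavailable when $p>n$. Goeman, van de Geer and van Houwelingen (2006) and Zhong and Chen (2011) therefore based their tests on the Euclidean length of the vector of covariances between the response and the covariates. Cui, Guo and Zhong (2018) and Zhao et al.\ (2024) later gave more powerful procedures.

A Euclidean length depends on the units of measurement. To remove this dependence, Feng (2015) divided each coordinate of the Zhong--Chen statistic by its sample variance. The errors of these $p$ variance estimators can accumulate, and his limit theorem requires $p^2=o\{n^2\tr(R^2)\}$, which is $p=o(n^2)$ for uncorrelated covariates. He suggested that larger dimensions call for a bias correction, as in the two-sample problem of Feng et al.\ (2015).

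Similar restrictions appear in recent work. Zhao, Song and Ma (2026) prove normal limits for sums of the largest squared sample-standardized scores, assuming Gaussian covariates, a bounded spectrum and $p=o(n^2)$. The rank-based max-sum theory of Zhao and Yuan (2026) allows $\log p=o(n^{1/5})$ for sub-Gaussian independent factors, but its sum statistic treats the variances as known. Li et al.\ (2023) avoid variance estimation by using a different statistic, built from the orderings of the covariates. Non-normal limits have been studied in neighbouring problems. Wang and Xu (2022) treat an unstandardized two-sample statistic under arbitrary covariances, and Zhu, Zhang and Zhang (2022) give a normal-reference calibration of a scale-invariant test for high-dimensional responses.

We show that Feng's statistic needs no correction far beyond $p=o(n^2)$. With independent factors and four moments, its limit theorem holds whenever $\log p=o(n)$, although the sample variances need not be uniformly consistent in this range. The theorem can fail at $p=\lceil e^{cn}\rceil$ for every $c>0$. It can also fail when the fourth moments diverge, however slowly. To our knowledge, neither this range of validity nor its sharpness was known.

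Section 2 states the limit theorem and the test. Section 3 gives the counterexamples. The Appendix contains the proofs and the result for fixed alternatives.

\section{Test Statistics}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (i.i.d.) with
\[
Y_i=\alpha_0+X_i'\beta+\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\qquad \var(\varepsilon_i|X_i)=\sigma^2>0 .
\]
The dimension and all distributions may depend on $n$. We test $H_0:\beta=\beta_0$ against $\beta\ne\beta_0$. With $\Delta_i=Y_i-X_i'\beta_0$, the statistic of Feng (2015) is
\begin{equation}\label{T}
T_n=\frac1{4P_n^4}\sum\nolimits^*(X_i-X_j)'D_S^{-1}(X_k-X_l)(\Delta_i-\Delta_j)(\Delta_k-\Delta_l).
\end{equation}
Here $\sum^*$ runs over distinct indices, $P_n^r=n!/(n-r)!$, and $D_S=\diag(\hat\sigma_1^2,\dots,\hat\sigma_p^2)$ contains the sample variances. If $\hat\sigma_k^2=0$, the corresponding entry of $D_S^{-1}$ is set to zero.

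The covariates follow the factor model
\[
X_i=\Gamma z_i+\mu,\qquad E(z_i)=0,\qquad \var(z_i)=I_m ,
\]
with arbitrary $m$. Let $\Sigma=\Gamma\Gamma'$ have diagonal part $D=\diag(\sigma_1^2,\dots,\sigma_p^2)$ with all $\sigma_k>0$, and put $R=D^{-1/2}\Sigma D^{-1/2}$. We call the factors {\it pseudo-independent} if
\begin{equation}\label{pseudo}
E\prod_a z_{1a}^{r_a}=\prod_aE z_{1a}^{r_a}\quad\text{for all integers } r_a\ge0\text{ with }\sum_a r_a\le8,
\end{equation}
a type of condition due to Bai and Saranadasa (1996). Writing $|\cdot|$ for the Euclidean norm, define
\begin{gather*}
\tau=\{\tr(R^2)\}^{1/2},\qquad d_n=p^2/\tau^2\in[1,p],\qquad b=D^{-1/2}\Sigma(\beta-\beta_0),\\
B_1=(\beta-\beta_0)'\Sigma(\beta-\beta_0),\qquad B_2=|b|^2,\qquad B_3=b'Rb,\qquad v_n^2=2\sigma^4\tau^2+4n\sigma^2B_3 .
\end{gather*}

Theorem 1 of Feng (2015) assumes (\ref{pseudo}), bounded eighth moments, and
\[
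\text{(C1) } p\to\infty,\qquad \text{(C2) } \tr(R^4)=o(\tau^4),\qquad \text{(C3) } d_n=o(n^2).
\]
It states that if
\begin{equation}\label{local}
B_1=o(\sigma^2)\quad\text{and}\quad nB_3=o(\sigma^2\tau^2),
\end{equation}
which includes $H_0$, then
\begin{equation}\label{old}
\frac{n(T_n-B_2)}{\sqrt2\,\sigma^2\tau}\cd N(0,1).
\end{equation}
We use the following conditions instead, where $K$ is a constant.
\begin{itemize}
\item[(A1)] The variables $\varepsilon_1^2/\sigma^2$ are uniformly integrable as $n$ varies.
\item[(A2)] One of the following holds.
\begin{itemize}
\item[(a)] The factors $z_{11},\dots,z_{1m}$ are independent, $\max_aEz_{1a}^4\le K$, and $\log d_n=o(n)$.
\item[(b)] The factors are independent, $\max_aEz_{1a}^4\le K$, and each $X_{1k}/\sigma_k$ has a density bounded by $K$. The dimension is arbitrary.
\item[(c)] The factors satisfy (\ref{pseudo}), $\max_aEz_{1a}^8\le K$, and either $d_n=O(n^4)$, or $H_0$ holds and $d_n=o(n^6)$.
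\end{itemize}
\end{itemize}

\remark{1} Condition (A1) holds if the error law is fixed or has bounded kurtosis. Feng (2015) does not list such a condition, but one is needed there too: if $P(\varepsilon_1\ne0)=n^{-2}$, then $P(T_n=0)\to1$ under $H_0$. The density condition in (b) holds if the factors have densities bounded by $K/\sqrt2$ (Rudelson and Vershynin 2015, Theorem 1.2). It thus covers the normal and gamma designs simulated by Feng (2015).

\begin{thm}\label{th1}
Assume (A1), (A2) and $B_1=o(\sigma^2)$. Let $G\sim N(0,R)$ and
\[
L_n=|\sqrt n\,b+\sigma G|^2-\sigma^2p .
\]
Then, as $n\to\infty$:
\begin{itemize}
\item[(i)] $\sup_t|P(nT_n\le t)-P(L_n\le t)|\to0$;
\item[(ii)] if (C2) holds, then $n(T_n-B_2)/v_n\cd N(0,1)$;
\item[(iii)] under (\ref{local}), the convergence (\ref{old}) holds if and only if (C2) holds.
\end{itemize}
\end{thm}

\remark{2} Let $T_n^0$ be (\ref{T}) with $D$ in place of $D_S$. Under $H_0$ and (A2)(a), Lemma \ref{expand} in the Appendix gives
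\[
E|T_n-T_n^0|\le C\sigma^2(\tau n^{-3/2}+pe^{-cn}),
\]
while the standard deviation of $T_n^0$ has order $\sigma^2\tau/n$. This does not rest on uniform consistency of $D_S$. For independent $t_5$ covariates and $p=n^2$, for example, $\max_k\hat\sigma_k^2/\sigma_k^2$ diverges in probability.

\medskip
We next construct a critical value. Let $T_n^*$ be (\ref{T}) with the $\Delta_i$ replaced by i.i.d.\ $N(0,1)$ variables, independent of the data. Fix $\alpha\in(0,1)$. Let $c_\alpha^*$ be the upper $\alpha$ quantile of $T_n^*$ given $X=(X_1,\dots,X_n)$, and let $\hat\sigma^2$ be the sample variance of the $\Delta_i$. We reject $H_0$ when
\begin{equation}\label{test}
T_n>\hat\sigma^2c_\alpha^* .
\end{equation}
Feng (2015) instead combines the normal quantile with the estimator of Chen, Zhang and Zhong (2010) for the standardized data. With $H_{ij}=X_i'D_S^{-1}X_j$, this is
\[
\widehat{\tr(R^2)}=\frac1{P_n^2}\sum\nolimits^*H_{ij}^2-\frac2{P_n^3}\sum\nolimits^*H_{ij}H_{ik}+\frac1{P_n^4}\sum\nolimits^*H_{ij}H_{kl}.
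\]

\begin{pro}\label{pro1}
Assume the conditions of Theorem \ref{th1}, and let $q_\alpha$ be the upper $\alpha$ quantile of $|G|^2-p$. The test (\ref{test}) rejects with probability $P(L_n>\sigma^2q_\alpha)+o(1)$, which tends to $\alpha$ under $H_0$. Moreover, $\widehat{\tr(R^2)}/\tr(R^2)\cp1$.
\end{pro}

Two cases illustrate these results.
\begin{itemize}
\item[(i)] The eigenvalues of $R$ are bounded and $p\to\infty$. Then (C2) holds and $d_n$ has order $p$. With independent factors, the test of Feng (2015) keeps its asymptotic level and local power for $\log p=o(n)$, in place of $p=o(n^2)$.
\item[(ii)] All correlations equal a fixed positive number and $p\to\infty$. Under $H_0$, the left side of (\ref{old}) converges to $(\chi_1^2-1)/\sqrt2$. At nominal level $0.05$, the normal quantile gives a limiting size of about $0.068$, whereas (\ref{test}) gives $0.05$.
\end{itemize}

\section{Counterexamples}

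The following designs examine the dimension, moment and independence requirements of (A2)(a). In each, the errors are $N(0,1)$ and independent of the covariates.

\medskip\noindent{\bf Design I (exponential dimension).} Fix any $c>0$, and let $p\ge e^{cn}$ and $\beta=\beta_0$. The $p+1$ factors are i.i.d.\ from the standardized Bernoulli law with success probability $e^{-c/4}$, and
\[
X_{ik}=z_{ik}+z_{i,p+1}/p,\qquad k=1,\dots,p.
\]
The factors are bounded, and all eigenvalues of $R$ are $1+O(1/p)$.

\medskip\noindent{\bf Design II (diverging fourth moment).} Let $k_n\to\infty$ arbitrarily slowly, with $k_n\le\log n$, and put $\rho_n=k_n^2/\sqrt n$. Take $p=n$, $X_i=z_i$ and $\beta-\beta_0=(k_n^{-1/2},0,\dots,0)'$. The factors are independent and symmetric, with $z_{ia}^2=1$ for $a\ge2$ and
\[
z_{i1}^2=\begin{cases}1-\rho_n+nk_n\rho_n&\text{with probability }1/(nk_n),\\ 1-\rho_n&\text{otherwise.}\end{cases}
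\]
Then $\Sigma=I_p$ and $\max_aEz_{1a}^4\le1+k_n^5$.

\medskip\noindent{\bf Design III (pseudo-independent factors).} Let $p/n^{18}\to\infty$, $X_i=z_i$ and $\beta=\beta_0$. Let $F_0$ put mass $2^{-8}\binom9j$ at $(2j-9)/3$ for even $j\in\{0,\dots,9\}$, and let $F_1$ do the same for odd $j$. Draw $\Theta_i$ uniformly from $\{0,1\}$. Given $\Theta_i$, let $z_{i1},\dots,z_{ip}$ be i.i.d.\ from $F_{\Theta_i}$. A ninth finite difference annihilates polynomials of degree at most eight, but not $x^9$. Hence $F_0$ and $F_1$ share their first eight moments with the standardized Binomial$(9,1/2)$ law, and their ninth moments differ. In particular, (\ref{pseudo}) holds and $\Sigma=I_p$.

\begin{thm}\label{th2}
Each of Designs I--III satisfies (A1), (C1), (C2) and (\ref{local}). In each of them, $n|T_n-B_2|/\tau\to\infty$ in probability, so (\ref{old}) fails.
\end{thm}

Thus the rate $\log d_n=o(n)$ and the fourth-moment bound in (A2)(a) are both sharp for Theorem \ref{th1}. Design II is a local alternative, and we do not claim that four moments are needed under $H_0$ alone. Design III shows that a polynomial restriction is unavoidable in (A2)(c). We have not determined the best exponent in that case.

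\section{Appendix}

By invariance, we take $\alpha_0=0$, $\mu=0$, $D=I_p$ and $\sigma=1$. Write $x_i=\Gamma z_i$ for the covariates, so that $\Gamma=(\gamma_{ka})$ has rows of unit length and $\Gamma\Gamma'=R$. Then $\Delta_i=u_i+\varepsilon_i$, where $u_i=x_i'(\beta-\beta_0)=\theta'z_i$, $|\theta|^2=B_1$ and $b=\Gamma\theta$. Enlarging $K$ if necessary, we assume $B_1\le K$. The constants $C,c>0$ depend only on $K$, and $n$ is larger than such a constant. We write $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and UI for uniformly integrable.

The largest eigenvalue of $R$ is at most $\tau$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{B}
B_2\le B_1\tau,\qquad B_3\le B_2\tau,\qquad B_2^2\le B_1B_3 .
\end{equation}
We also use two standard inequalities. The Marcinkiewicz--Zygmund inequality gives, for independent centered random vectors $y_j$ of any dimension and $r\ge2$,
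\begin{equation}\label{MZ}
\Big\|\sum_jc_jy_j\Big\|_r\le C_r\Big(\sum_jc_j^2\Big)^{1/2}\max_j\|y_j\|_r .
\end{equation}
Hence $\|v'z_1\|_4\le C|v|$. In case (c), $\|v'z_1\|_8\le C|v|$, because moments up to order eight are the same as for independent factors. Next, for every nonzero polynomial $W$ of degree at most two in a Gaussian vector, Carbery and Wright (2001, Theorem 8) give
\begin{equation}\label{CW}
P(|W|\le h\|W\|_2)\le C\sqrt h,\qquad h>0 .
\end{equation}
In particular, $\sup_tP\{|W-t|\le h\sqrt{\var(W)}\}\le C\sqrt h$ if $W$ is not constant.

\subsection{Proof of Theorem \ref{th1}}

Put $\lambda=\sqrt{\tau/n}$ and
\[
\zeta_i=x_i\Delta_i-b,\qquad \Omega=\var(\zeta_1),\qquad w_i=\sum_kb_k^2(x_{ik}^2-1),\qquad \bar w=\frac1n\sum_iw_i .
\]
The fourth-moment bound yields
\begin{equation}\label{Om}
\Omega=R+\var(x_1u_1),\qquad \var(x_1u_1)\preceq CB_1R,\qquad \|w_1\|_2\le CB_2 .
\end{equation}
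Expanding the products in $T_n^0$ gives
\begin{align*}
T_n^0={}&B_2+\frac2n\sum_ib'\zeta_i+\frac1{P_n^2}\sum\nolimits^*\zeta_i'\zeta_j\\
&-\frac2{P_n^2}\sum\nolimits^*b'x_j\Delta_k-\frac2{P_n^3}\sum\nolimits^*\zeta_i'x_j\Delta_k+\frac1{P_n^4}\sum\nolimits^*x_i'x_j\Delta_k\Delta_l .
\end{align*}
In each sum, terms with different index sets are uncorrelated. The three expressions on the second line therefore have second moments at most $CB_3/n^2$, $C\tau^2/n^3$ and $C\tau^2/n^4$. Using (\ref{B}), we obtain
\begin{equation}\label{oracle}
n(T_n^0-B_2)=2\sum_ib'\zeta_i+\frac1n\sum\nolimits^*\zeta_i'\zeta_j+O_p(v_n/\sqrt n),\qquad \|T_n^0\|_2\le C(B_2+\lambda^2).
\end{equation}

The main task is to compare $T_n$ with $T_n^0$. The first lemma lets us bound errors by $\tau$ rather than by $p$. Write $\xi_k=(x_{1k},x_{2k})'$. For $f:\mathbb R^2\to\mathbb R$, let $f(\xi)$ be the vector with coordinates $f(\xi_1),\dots,f(\xi_p)$.

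\begin{lem}\label{cov}
Suppose that the factors are independent with $Ez_{1a}^4\le K$. Let $f$ be twice continuously differentiable with $|\nabla f(0)|\le M$.
\begin{itemize}
\item[(i)] If $\|\nabla^2f(v)\|_F\le M$ for all $v$, then $\|\var\{f(\xi)\}\|_F\le CM^2\tau$.
\item[(ii)] If $\|\nabla^2f(v)\|_F\le M(1+|v|)$ for all $v$, then $|E\{u_1f(\xi)\}|\le CM\sqrt{B_1\tau}$.
\end{itemize}
\end{lem}

\pf Put $Z_a=(z_{1a},z_{2a})'$ and $\xi_k^a=\xi_k-\gamma_{ka}Z_a$, which is independent of $Z_a$.

(i) The numbers $\varsigma_{kl}=\sum_a\gamma_{ka}^2\gamma_{la}^2$ lie in $[0,1]$ and satisfy
\[
\sum_{k,l}\varsigma_{kl}=\sum_a(\Gamma'\Gamma)_{aa}^2\le\|\Gamma'\Gamma\|_F^2=\tau^2 .
\]
By Taylor's formula,
\[
f(\xi_k)-f(\xi_k^a)=\gamma_{ka}\nabla f(\xi_k)'Z_a+r_{ka},\qquad |r_{ka}|\le M\gamma_{ka}^2|Z_a|^2 .
\]
The Efron--Stein inequality states that $\var(F)\le\sum_aE(F-F_a)^2$ for square-integrable functions $F,F_a$ of the independent $Z_1,\dots,Z_m$, where $F_a$ does not involve $Z_a$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Applying it to every linear combination of the $f(\xi_k)$ gives $\var\{f(\xi)\}\preceq2\Psi+2\tilde\Psi$, where
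\[
\Psi_{kl}=E\{\nabla f(\xi_k)'S_{kl}\nabla f(\xi_l)\},\qquad S_{kl}=\sum_a\gamma_{ka}\gamma_{la}Z_aZ_a',\qquad \tilde\Psi_{kl}=\sum_aE(r_{ka}r_{la}).
\]
Since $ES_{kl}=R_{kl}I_2$, independence gives $E\|S_{kl}\|_F^2\le2R_{kl}^2+C\varsigma_{kl}$. Also $\|\nabla f(\xi_k)\|_4\le CM$. By H\"older's inequality,
\[
\Psi_{kl}^2\le CM^4(R_{kl}^2+\varsigma_{kl}),\qquad \tilde\Psi_{kl}^2\le CM^4\varsigma_{kl}^2 .
\]
Sum over $k,l$, and use that $\|\cdot\|_F$ is monotone on positive semidefinite matrices.

(ii) Expand $f(\xi_k)$ to first order around $\xi_k^a$. The remainder is at most $M\gamma_{ka}^2|Z_a|^2(1+|\xi_k^a|+|Z_a|)$, so
\[
E\{z_{1a}f(\xi_k)\}=\gamma_{ka}E\partial_1f(\xi_k^a)+O(M\gamma_{ka}^2)=\gamma_{ka}E\partial_1f(\xi_k)+O(M\gamma_{ka}^2).
\]
As $|E\partial_1f(\xi_k)|\le CM$, it follows that $|E\{u_1f(\xi_k)\}|\le CM(|b_k|+\sum_a|\theta_a|\gamma_{ka}^2)$. Finally, $|b|^2\le B_1\tau$, and Jensen's inequality gives $\sum_k(\sum_a|\theta_a|\gamma_{ka}^2)^2\le\sum_a\theta_a^2(\Gamma'\Gamma)_{aa}\le B_1\tau$. \qed

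We next write the reciprocal of a sample variance as a mixture of products. Laplace transforms are a familiar tool for self-normalized sums (see Gin\'e, G\"otze and Mason 1997); a second integration variable accounts here for the centering. For $\omega=(s,t)\in(0,\infty)\times\mathbb R$, let
\[
\phi(x)=e^{-(sx-t)^2/n},\qquad \Pi_k=\prod_{i=1}^n\phi(x_{ik}),\qquad \Pi_0=e^{-|\omega|^2},\qquad d\nu=\frac{2s}{\sqrt\pi}\,ds\,dt .
\]
Put $V_k=(n-1)\hat\sigma_k^2/n$ and $\vartheta_k=n^{-1}\sum_i(sx_{ik}-t)^2-|\omega|^2$. Then
\[
\Pi_k=\Pi_0e^{-\vartheta_k}=\exp\{-s^2V_k-(s\bar x_k-t)^2\},
\]
and direct integration gives
\begin{equation}\label{int}
\int\Pi_k\,d\nu=\frac1{V_k},\qquad \int\Pi_0\,d\nu=1,\qquad \int\Pi_0\vartheta_k\,d\nu=\frac1n\sum_i(x_{ik}^2-1).
\end{equation}

For now $\omega$ is fixed, and $A\lesssim B$ means $A\le C(1+|\omega|)^CB$. Put
\[
\kappa=\max_kE\phi(x_{1k}),\qquad \varrho=\kappa^{n/4}.
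\]
Then $\|\Pi_k\|_4\le\varrho$ because $0\le\phi\le1$, and $\Pi_0\le\varrho$ by Jensen's inequality. Clearly $\|\vartheta_k\|_2\lesssim n^{-1/2}$. Every nonnegative variable $W$ satisfies $Ee^{-h(W-EW)}\le e^{h^2EW^2/2}$ for $h>0$. Hence the negative part $\vartheta_k^-$ has a Gaussian tail, and $\|\vartheta_k^-\|_4\lesssim n^{-1/2}$. Taylor's formula gives
\[
|\Pi_k-\Pi_0|\le\Pi_0|\vartheta_k|+\Pi_k\vartheta_k^-,\qquad |\Pi_k-\Pi_0+\Pi_0\vartheta_k|\le\Pi_0\vartheta_k^2+\Pi_k(\vartheta_k^-)^2 .
\]
Therefore
\begin{equation}\label{Pi}
\|\Pi_k-\Pi_0\|_2\lesssim\varrho/\sqrt n,\qquad \|\Pi_k-\Pi_0+\Pi_0\vartheta_k\|_1\lesssim\varrho/n .
\end{equation}

For $i\le N=\lfloor n/2\rfloor$, let block $i$ consist of observations $2i-1$ and $2i$. Let $\Pi_k^{ij}$ be the product $\Pi_k$ with blocks $i$ and $j$ left out. Let $\delta_i=I-E_i$, where $E_i$ integrates out block $i$. The $\delta_i$ are commuting orthogonal projections in $L^2$. Since $\|1-\phi(x_{1k})\phi(x_{2k})\|_2\lesssim1/n$, independence of the observations gives, for $n\ge16$,
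\begin{equation}\label{P}
\|\Pi_k^{12}\|_2\le\varrho,\qquad \|\Pi_k^{12}-\Pi_k\|_2+\|\delta_3\Pi_k^{12}\|_2\lesssim\varrho/n,\qquad \|\delta_3\delta_4\Pi_k^{12}\|_2\lesssim\varrho/n^2 .
\end{equation}
For a square-integrable random vector $g\in\mathbb R^p$, define
\[
[g]=\|E(gg')\|_F^{1/2},\qquad \langle g\rangle=|Eg|+[g]/\sqrt n .
\]
We have $[g-Eg]\le[g]\le\|g\|_2$ and $[g+h]^2\le2[g]^2+2[h]^2$. For a scalar variable $W$, we also have $|E(Wg)|\le\|W\|_2[g]$.

\begin{lem}\label{bil}
Let $g_i$ and $h_i$ be the values at block $i$ of two square-integrable $\mathbb R^p$-valued functions $g$ and $h$. With $\ave$ denoting the average over $1\le i\ne j\le N$,
\[
\Big\|\ave\sum_kg_{ik}h_{jk}\Pi_k^{ij}\Big\|_2\lesssim\varrho\langle g\rangle\langle h\rangle,\qquad
\Big\|\ave\sum_kg_{ik}h_{jk}(\Pi_k^{ij}-\Pi_0)\Big\|_2\lesssim\frac{\varrho}{\sqrt n}\langle g\rangle\langle h\rangle .
\]
\end{lem}

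\pf Let $W_k^{ij}$ stand for $\Pi_k^{ij}$ or for $\Pi_k^{ij}-\Pi_0$. Put $F_{ij}=\sum_kg_{ik}h_{jk}W_k^{ij}$ and
\[
M=\max_k\big\{\|W_k^{12}\|_2+\sqrt n\,\|\delta_3W_k^{12}\|_2+n\|\delta_3\delta_4W_k^{12}\|_2\big\}.
\]
By (\ref{Pi}) and (\ref{P}), $M\lesssim\varrho$ in the first case and $M\lesssim\varrho/\sqrt n$ in the second. It remains to prove $\|\ave F_{ij}\|_2\le CM\langle g\rangle\langle h\rangle$.

If $(W_k)_{k\le p}$ is independent of blocks 1 and 2, the Cauchy--Schwarz inequality gives
\begin{equation}\label{schur}
E\Big(\sum_kg_{1k}h_{2k}W_k\Big)^2=\sum_{k,l}E(g_{1k}g_{1l})E(h_{2k}h_{2l})E(W_kW_l)\le[g]^2[h]^2\max_k\|W_k\|_2^2 .
\end{equation}
This applies to $F_{12}$, $\delta_3F_{12}$ and $\delta_3\delta_4F_{12}$. By bilinearity, we may assume that each of $g,h$ is either constant or centered. If both are constant, use (\ref{schur}) and the triangle inequality.

Suppose that exactly one, say $g$, is centered. Then $F_{ij}=\delta_iF_{ij}$, so
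\[
E(F_{12}F_{34})=E(\delta_3F_{12}\cdot\delta_1F_{34})\le\|\delta_3F_{12}\|_2^2 .
\]
A fraction $O(1/n)$ of the pairs of index pairs overlap. Hence
\[
\|\ave F_{ij}\|_2^2\le Cn^{-1}\|F_{12}\|_2^2+\|\delta_3F_{12}\|_2^2\le CM^2[g]^2|h|^2/n .
\]

If both are centered, then $F_{ij}=\delta_i\delta_jF_{ij}$. Moving the projections in the same way, the covariance of two terms is at most $\|F_{12}\|_2^2$, $\|\delta_3F_{12}\|_2^2$ or $\|\delta_3\delta_4F_{12}\|_2^2$, according as they share two, one or no indices. These cases make up fractions $O(n^{-2})$, $O(n^{-1})$ and $O(1)$. Thus $\|\ave F_{ij}\|_2^2\le CM^2[g]^2[h]^2/n^2$. \qed

\begin{lem}\label{expand}
Assume (A2) without its restrictions on $d_n$, and let $B_1\le K$. Put $\tau_*=\tau$ in cases (a) and (b), and $\tau_*=\tau+p/n^2$ in case (c). For $\ell\ge0$, let $\mathcal E=\{\max_i|u_i|\le\ell\}$ and
\[
e_n=\sqrt{\frac{\tau_*}n}\Big(\frac{1+\ell}{\sqrt n}+\|u_11\{|u_1|>\ell\}\|_2\Big).
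\]
Then
\[
E\big(|T_n-T_n^0+\bar w|1_{\mathcal E}\big)\le C\big\{e_n(|b|+\lambda+e_n)+B_2/n+pe^{-cn}\big\}.
\]
In case (b), the term $pe^{-cn}$ can be omitted.
\end{lem}

\pf Write $T_n^0=\sum_kU_k$, where $U_k$ is the contribution of covariate $k$, and let
\[
Q(\omega)=\sum_k(U_k-b_k^2)(\Pi_k-\Pi_0)+\sum_kb_k^2(\Pi_k-\Pi_0+\Pi_0\vartheta_k).
\]
Note that $U_k=0$ when $V_k=0$. By (\ref{int}),
\begin{equation}\label{rep}
\frac n{n-1}T_n-T_n^0+\bar w=\int Q\,d\nu .
\end{equation}

\step{Step 1: the effect of one block on its own denominator.}
Let $f(v)=(v_1-v_2)\{\phi(v_1)\phi(v_2)-1\}$ for $v\in\mathbb R^2$. We claim that
\begin{equation}\label{f}
[f(\xi)]\lesssim\sqrt{\tau_*/n},\qquad |E\{u_1f(\xi)\}|\lesssim\sqrt{\tau_*}/n .
\end{equation}
Set $y=(sv_1-t,sv_2-t)'/\sqrt n$, so that $|y|\lesssim(1+|v|)/\sqrt n$. Then
\[
f(v)=(\sqrt n/s)F(y),\qquad F(y)=(y_1-y_2)(e^{-|y|^2}-1).
\]
The function $F$ vanishes at zero together with its first two derivatives, and its second and third derivatives are bounded. Consequently,
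\[
|\nabla f(0)|\lesssim1/n,\qquad \|\nabla^2f(v)\|_F\lesssim\min\{n^{-1/2},(1+|v|)/n\}.
\]
Since $f$ is antisymmetric, $Ef(\xi)=0$. For independent factors, (\ref{f}) now follows from the two parts of Lemma \ref{cov}.

In case (c), compare with independent factors having the same marginal laws. Write $f=f_0+f_1$, where $f_0(v)=-(v_1-v_2)|y|^2$ is a cubic polynomial. By (\ref{pseudo}), $[f_0(\xi)]$ and $E\{u_1f_0(\xi)\}$ are the same in the two models. Also $|f_1(v)|\le|v_1-v_2|\min(|y|^3,|y|^4)$. In both models, the eighth-moment bound therefore gives
\[
[f_1(\xi)]\lesssim\sqrt p\,n^{-3/2},\qquad |E\{u_1f_1(\xi)\}|\lesssim\sqrt p\,n^{-2}.
\]
Together with the independent case, this proves (\ref{f}).

\step{Step 2: a bound for fixed $\omega$.}
Let $\tilde u_i=u_i1\{|u_i|\le\ell\}$. Define two functions $\eta,\chi$ of a block by their values at block 1:
\[
\eta_1=\tfrac12(\Delta_1-\Delta_2)(x_1-x_2),\qquad \chi_1=\tfrac12(\varepsilon_1-\varepsilon_2+\tilde u_1-\tilde u_2)f(\xi).
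\]
We have $E\eta_1=b$ and $E(\eta_1\eta_1')\preceq CR$. Conditioning on the covariates gives $E(\chi_1\chi_1')\preceq(1+\ell^2)E\{f(\xi)f(\xi)'\}$. Antisymmetry gives
\[
E\chi_1=E\{u_1f(\xi)\}-E\{(u_1-\tilde u_1)f(\xi)\}.
\]
Hence, by (\ref{f}),
\begin{equation}\label{norms}
\langle\eta-b\rangle\le C\lambda,\qquad \langle\eta\rangle\le|b|+C\lambda,\qquad \langle\chi\rangle\lesssim e_n .
\end{equation}

As in Hoeffding (1963), $U_k$ is the mean of $\ave\eta_{ik}\eta_{jk}$ over all permutations of the sample. Both $\Pi_k$ and $\mathcal E$ are permutation invariant, so
\[
\Big\|1_{\mathcal E}\sum_k(U_k-b_k^2)(\Pi_k-\Pi_0)\Big\|_2\le\Big\|1_{\mathcal E}\ave\sum_k(\eta_{ik}\eta_{jk}-b_k^2)(\Pi_k-\Pi_0)\Big\|_2 .
\]
On $\mathcal E$ we have $\eta_{ik}\eta_{jk}\Pi_k=(\eta_{ik}+\chi_{ik})(\eta_{jk}+\chi_{jk})\Pi_k^{ij}$. The summand on the right therefore equals
\begin{align*}
&(\chi_{ik}\eta_{jk}+\eta_{ik}\chi_{jk}+\chi_{ik}\chi_{jk})\Pi_k^{ij}\\
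&\quad+\{(\eta_{ik}-b_k)\eta_{jk}+b_k(\eta_{jk}-b_k)\}(\Pi_k^{ij}-\Pi_0)+b_k^2(\Pi_k^{ij}-\Pi_k).
\end{align*}
After this substitution, drop the indicator. Apply Lemma \ref{bil} and (\ref{norms}) to the first two groups of terms, and (\ref{P}) to the last. The second sum in $Q$ is bounded by (\ref{Pi}). Since $\lambda/\sqrt n\le e_n$, we obtain
\begin{equation}\label{Q}
E\{|Q(\omega)|1_{\mathcal E}\}\lesssim\varrho\,\{e_n(|b|+\lambda+e_n)+B_2/n\}.
\end{equation}

\step{Step 3: integration of (\ref{Q}).}
The variable $(sx_{1k}-t)^2/|\omega|^2$ has mean one and second moment at most $C$. By the Paley--Zygmund inequality, it exceeds $1/2$ with probability at least $c$. With $h=|\omega|/\sqrt n$, this gives
\begin{equation}\label{kap}
\kappa\le\exp\{-c\min(1,h^2)\}.
\end{equation}
Thus $\varrho\le e^{-c|\omega|^2}$ on $\{|\omega|^2\le n\}$, and the integral of $(1+|\omega|)^C\varrho$ over this set is bounded by a constant.

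In case (b), the same is true over the whole half-plane. Indeed, let $h\ge2$. If $s^2\ge nh$, the density bound gives $\kappa\le K\sqrt{\pi n}/s\le Ch^{-1/2}$. Otherwise $t^2\ge nh^2/2$, and
\[
\kappa\le\max_kP(|sx_{1k}|>|t|/2)+e^{-t^2/(4n)}\le8/h+e^{-h^2/8}.
\]
Combined with (\ref{kap}), these bounds give $\kappa\le(1+h^2)^{-c}$ for all $h$, with a smaller $c$. Hence
\[
\varrho\le(1+|\omega|^2/n)^{-cn/4}\le(1+|\omega|^2/n_0)^{-cn_0/4},\qquad n\ge n_0 .
\]
The last function is integrable against $(1+|\omega|)^Cd\nu$ when the constant $n_0$ is large enough.

\step{Step 4: the region $|\omega|^2>n$ in cases (a) and (c).}
Let $\mathcal G_k$ be the event that $V_k\ge c$ and at least half of the $|x_{ik}|$ are at most 2. We have $P(|x_{1k}|\le2)\ge3/4$ and $V_k\ge(2n)^{-1}\sum_{i\le N}(x_{2i-1,k}-x_{2i,k})^2$. Each of these $N$ independent squares exceeds one with probability bounded away from zero, by the Paley--Zygmund inequality. Binomial tail bounds then give $P(\mathcal G_k^c)\le Ce^{-cn}$ for a suitable $c$.

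On $\mathcal G_k$ we have $|\bar x_k|\le2+\sqrt{2V_k}$. The quadratic form $\omega\mapsto-\log\Pi_k$ has determinant $V_k$ and trace $1+V_k+\bar x_k^2\le CV_k$. Its smallest eigenvalue is therefore bounded below by a positive constant. So, on $\mathcal G_k$,
\[
r_k:=\int_{|\omega|^2>n}V_k\Pi_k\,d\nu\le e^{-cn}\int V_k\Pi_k^{1/2}d\nu=2^{3/2}e^{-cn}.
\]
As $r_k\le1$ always, we get $\|r_k\|_2\le Ce^{-cn}$. Moreover,
\[
|U_k|\le\frac1{4P_n^4}\Big(\sum_{i,j}|x_{ik}-x_{jk}||\Delta_i-\Delta_j|\Big)^2\le\frac{CV_k}n\sum_i\Delta_i^2 .
\]
Conditioning on $X$, we conclude that
\[
E\int_{|\omega|^2>n}|U_k|\Pi_k\,d\nu\le CE\{(1+u_1^2)r_k\}\le Ce^{-cn}.
\]
The rest of $Q$ is $\Pi_0(\sum_kb_k^2\vartheta_k-T_n^0)$. Its $L^1$ norm is $\lesssim p\Pi_0$, by (\ref{B}), (\ref{oracle}) and $\tau\le p$. Thus $E\int_{|\omega|^2>n}|Q|\,d\nu\le Cpe^{-cn}$.

Steps 2--4 give the asserted bound for the left side of (\ref{rep}). Removing the factor $n/(n-1)$ costs at most $\|T_n^0-\bar w\|_1/n\le C(B_2+\lambda^2)/n\le C(B_2/n+e_n\lambda)$. \qed

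The last lemma is a Lindeberg replacement argument of the kind used by Rotar' (1979) and Wang and Xu (2022). We include a proof under uniform integrability.

\begin{lem}\label{lind}
For each $n$, let $(l_i,y_i)$, $i\le n$, be i.i.d.\ and centered, where $l_i$ is a scalar and $y_i$ is a vector with covariance $\Xi$. Let $J$ be diagonal with diagonal entries $\pm1$. Suppose that $\tr(\Xi^2)=O(1)$, and that the variables $l_1^2$ and $(v'y_1)^2/v'\Xi v$ are UI over all $n$ and all $v$ with $v'\Xi v>0$. Let $(\tilde l,\tilde y)$ be centered normal with the covariance of $(l_1,y_1)$. Then, for every bounded $h$ with three bounded derivatives,
\[
Eh\Big(\frac1{\sqrt n}\sum_il_i+\frac1n\sum\nolimits^*y_i'Jy_j\Big)-Eh\big\{\tilde l+\tilde y'J\tilde y-\tr(J\Xi)\big\}\to0 .
\]
\end{lem}

\pf We use two facts. First, convex combinations of a UI family are UI. Second, let the vectors $a_j$ be independent and centered, with $|a_j|^r$ belonging to a given UI family and $r\ge2$. Then
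\begin{equation}\label{UI}
\text{the variables }\Big|\sum_jc_ja_j\Big|^r\text{ with }\sum_jc_j^2\le1\text{ are UI}.
\end{equation}
To see this, truncate each $a_j$ at a large level and recenter both parts. By (\ref{MZ}), the sum of the bounded parts is bounded in $L^{2r}$, and the other sum is small in $L^r$.

Replace the $(l_i,y_i)$ one at a time by independent copies of $(\tilde l,\tilde y)$, which satisfy the same hypotheses. At step $i$, the argument of $h$ is $S_i+n^{-1/2}W_i$, where
\[
W_i=l_i+m_i'y_i,\qquad m_i=2n^{-1/2}\sum_{j\ne i}Jy_j,
\]
the vectors have their current values, and $(S_i,m_i)$ is independent of $(l_i,y_i)$.

The variable $|\Xi^{1/2}Jy_j|^2$ is a sum of squared linear forms with total variance $\tr(\Xi J\Xi J)\le\tr(\Xi^2)$, so it is UI. By (\ref{UI}), so is $m_i'\Xi m_i$. Given $m_i$, the ratio $(m_i'y_i)^2/m_i'\Xi m_i$ belongs to a fixed UI family. Hence $W_i^2$ is UI. In the Taylor expansion of $h$ at $S_i$, the terms of order at most two have the same expectation before and after replacement. The total error is at most a constant times
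\[
\max_iE\{W_i^2\min(1,|W_i|/\sqrt n)\}\to0,
\]
where the maximum includes both versions of $W_i$.

For normal summands, the argument of $h$ equals $\tilde l+\tilde y'J\tilde y-n^{-1}\sum_iy_i'Jy_i$, with $(\tilde l,\tilde y)=n^{-1/2}\sum_i(l_i,y_i)$. The last average has mean $\tr(J\Xi)$ and variance at most $2\tr(\Xi^2)/n$. \qed

\noindent{\it Completion of the proof.} We first assume only (A2), $B_1\le K$ and
\begin{equation}\label{tail}
a_n(h):=E\big(u_1^41\{|u_1|>hn^{1/4}\}\big)\to0\quad\text{for every }h>0 .
\end{equation}
This holds in Theorem \ref{th1}, since $Eu_1^4\le CB_1^2\to0$. Choose $h_n\to0$ so slowly that $a_n(h_n)/h_n^4\to0$, and take $\ell=h_nn^{1/4}$. Then
\[
P(\mathcal E^c)\le a_n(h_n)/h_n^4\to0,\qquad \|u_11\{|u_1|>\ell\}\|_2^2\le a_n(h_n)/\ell^2=o(n^{-1/2}).
\]
In cases (a) and (b), and in case (c) with $d_n=O(n^4)$, we have $\tau_*=O(\tau)$. Thus $e_n=o(\lambda n^{-1/4})$. By (\ref{B}), $\sqrt nB_2\le Cv_n$, and so
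\[
ne_n(|b|+\lambda+e_n)+B_2=o\{(\tau\sqrt nB_2)^{1/2}+\tau\}+B_2=o(v_n).
\]
In case (c) under $H_0$ with $d_n=o(n^6)$, take $\ell=0$. Then $b=0$ and $e_n^2/\lambda^2=n^{-1}+\sqrt{d_n}/n^3\to0$, so the same conclusion holds. In cases (a) and (c), also $npe^{-cn}/\tau=n\sqrt{d_n}e^{-cn}\to0$. Lemma \ref{expand} and (\ref{oracle}) now give
\begin{equation}\label{H}
n(T_n-B_2)=\sum_i(2b'\zeta_i-w_i)+\frac1n\sum\nolimits^*\zeta_i'\zeta_j+o_p(v_n).
\end{equation}

Now let $B_1\to0$. By (\ref{B}) and (\ref{Om}), dropping the $w_i$ and replacing $\zeta_i$ by $x_i\varepsilon_i$ changes the two sums by $O(\sqrt{B_1}v_n)$ in $L^2$. For $W=(v'x_1)^2/v'Rv$ and $h,M>0$,
\[
E(W\varepsilon_1^21\{W\varepsilon_1^2>M\})\le E(W1\{W>h\})+hE(\varepsilon_1^21\{\varepsilon_1^2>M/h\}).
\]
Since $EW^2\le C$, condition (A1) shows that the variables $W\varepsilon_1^2$ are UI. Apply Lemma \ref{lind} with $l_i=2\sqrt n\,b'x_i\varepsilon_i/v_n$, $y_i=x_i\varepsilon_i/\sqrt{v_n}$ and $J=I_p$. The approximating variable has the law of $(L_n-nB_2)/v_n$, which has variance one. Smoothing indicator functions and using (\ref{CW}) proves (i).

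After diagonalization, $(L_n-nB_2)/v_n=\sum_j\{\mu_j(g_j^2-1)+c_jg_j\}$, where the $g_j$ are i.i.d.\ $N(0,1)$ and the $\mu_j$ are the eigenvalues of $R/v_n$. Its cumulant of order $r\ge3$ is
\begin{equation}\label{cum}
\sum_j\big\{2^{r-1}(r-1)!\,\mu_j^r+2^{r-3}r!\,c_j^2\mu_j^{r-2}\big\}\le C_r\max_j\mu_j^{r-2}.
\end{equation}
Under (C2), $\max_j\mu_j\le\{\tr(R^4)\}^{1/4}/\tau\to0$. This proves (ii) and the sufficiency in (iii). Conversely, (\ref{local}), (\ref{old}) and (i) imply $(|G|^2-p)/(\sqrt2\tau)\cd N(0,1)$. Each moment of this variable is bounded in $n$. Its fourth cumulant $12\tr(R^4)/\tau^4$ must therefore tend to zero, which is (C2). \qed

\subsection{Proof of Proposition \ref{pro1}}

We use the two-copy argument of Hoeffding (1952). Let $T_n^*$ and $T_n^{**}$ be computed from independent standard normal samples $(\varepsilon_i^*)$ and $(\varepsilon_i^{**})$. Both satisfy the null version of (\ref{H}). Let $\varphi_n$ be the characteristic function of $W_n=(|G|^2-p)/\tau$, and let $\varphi_n^*$ be that of $nT_n^*/\tau$ given $X$.

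Lemma \ref{lind} with $l_i=0$, $y_i=\tau^{-1/2}\varepsilon_i^*x_i$ and $J=I_p$ gives $E\varphi_n^*(t)-\varphi_n(t)\to0$. With $y_i=\tau^{-1/2}(\varepsilon_i^*x_i',\varepsilon_i^{**}x_i')'$, whose covariance is block diagonal, and $J=\diag(I_p,-I_p)$, it gives
\[
E|\varphi_n^*(t)|^2=E\exp\{\mathrm{i}tn(T_n^*-T_n^{**})/\tau\}=|\varphi_n(t)|^2+o(1).
\]
Hence $E|\varphi_n^*(t)-\varphi_n(t)|^2\to0$ for every $t$. The sequence $W_n$ is tight, and its subsequential limits are continuous by (\ref{CW}). The theorems of L\'evy and P\'olya, applied along subsequences, yield
\begin{equation}\label{boot}
\sup_t|P(nT_n^*/\tau\le t\,|\,X)-P(W_n\le t)|\cp0 .
\end{equation}

For each small $a>0$, it follows that $q_{\alpha+a}\le nc_\alpha^*\le q_{\alpha-a}$ with probability tending to one. To bound the length of this interval, let $h$ equal zero below $q_{\alpha+a}/\tau$, equal one above $q_{\alpha-a}/\tau$, and be linear in between. As a function of a standard normal vector, $W_n$ satisfies $E|\nabla W_n|^4\le C$. The Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give
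\[
(\alpha-a)(1-\alpha-a)\le\var\{h(W_n)\}\le\frac{C\tau^2\sqrt a}{(q_{\alpha-a}-q_{\alpha+a})^2}.
\]
Letting $a\to0$ shows that $nc_\alpha^*=q_\alpha+o_p(\tau)$. Also $q_\alpha=O(\tau)$ by Chebyshev's inequality, and $\hat\sigma^2=1+B_1+o_p(1)$ by the weak law of large numbers for UI arrays. Thus, whenever $B_1\le K$,
\begin{equation}\label{crit}
n\hat\sigma^2c_\alpha^*=(1+B_1)q_\alpha+o_p(\tau).
\end{equation}
The rejection probability follows from (\ref{crit}), Theorem \ref{th1}(i) and (\ref{CW}).

For the last assertion, expand (\ref{T}) as
\[
T_n=\frac1{P_n^2}\sum\nolimits^*H_{ij}\Delta_i\Delta_j-\frac2{P_n^3}\sum\nolimits^*H_{ik}\Delta_i\Delta_j+\frac1{P_n^4}\sum\nolimits^*H_{kl}\Delta_i\Delta_j=\sum_{i\ne j}A_{ij}\Delta_i\Delta_j,
\]
where $A$ is symmetric with zero diagonal. Collecting coefficients gives
\begin{equation}\label{A}
A_{ij}=\frac{H_{ij}}{n(n-3)}+a_i+a_j,\qquad i\ne j,
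\end{equation}
for some $a_1,\dots,a_n$ depending on $X$. The rows of $A$ sum to zero, because $T_n$ is unchanged by a common shift of the $\Delta_i$. Therefore
\[
\widehat{\tr(R^2)}=\sum_{i\ne j}A_{ij}H_{ij}=n(n-3)\|A\|_F^2=\frac{n(n-3)}2\var(T_n^*|X).
\]
By (\ref{boot}) and (\ref{CW}), $\var(nT_n^*/\tau|X)=O_p(1)$. A centered Gaussian quadratic form has fourth moment at most 15 times its squared variance. Hence (\ref{boot}) extends to second moments, and $\var(nT_n^*/\tau|X)\cp\var(W_n)=2$. \qed

\subsection{Proof of Theorem \ref{th2}}

In all three designs the eigenvalues of $R$ tend to one uniformly, so $\tau^2\sim p$ and (C2) holds. Conditions (A1) and (C1) are immediate. In Design II, $B_1=B_2=B_3=1/k_n$, so (\ref{local}) holds there as well as in the two null designs.

\step{Design II.}
The law of the sample is within total variation distance $1/k_n$ of the law obtained when the first covariate is $\pm\sqrt{1-\rho_n}$ with equal probabilities. The latter model satisfies (A2)(a) and (\ref{local}), and its value of $B_2$ is $(1-\rho_n)/k_n$. Applying Theorem \ref{th1} to it shows that, in Design II,
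\[
n(T_n-B_2)/\tau=O_p(1)-\sqrt n\rho_n/k_n=O_p(1)-k_n .
\]

\step{A common reduction for Designs I and III.}
In Design I, put $\Theta_i=z_{i,p+1}$. In both designs, condition on $\Theta=(\Theta_1,\dots,\Theta_n)$. With probability tending to one, we can relabel the observations so that $\Theta_1=\Theta_3\ne\Theta_2=\Theta_4$. The variables
\[
\Lambda_k=(X_{1k}-X_{2k})(X_{3k}-X_{4k})/\hat\sigma_k^2\qquad(\text{with }0/0=0)
\]
are conditionally i.i.d.\ and bounded by $n$ in absolute value. Thus $\sum_k\Lambda_k=pE(\Lambda_1|\Theta)+O_p(n\sqrt p)$. Given $X$, the statistic $T_n$ is a Gaussian quadratic form. By (\ref{A}), its standard deviation is
\[
\sqrt2\|A\|_F\ge|A_{13}-A_{14}-A_{23}+A_{24}|=\frac{|\sum_k\Lambda_k|}{n(n-3)} .
\]
By (\ref{CW}), it suffices to prove that $\sqrt p\,E(\Lambda_1|\Theta)/n\to\infty$, uniformly over such $\Theta$.

\step{Design I.}
The column $(z_{i1})_{i\le n}$ is constant with probability at least $e^{-cn/4}\ge p^{-1/4}$. On this event, $\Lambda_1$ is $(\Theta_1-\Theta_2)^2$ divided by the sample variance of $\Theta$, so $\Lambda_1\ge1$.

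Off this event, the centered column has length bounded below by a positive constant. Adding $\Theta/p$ changes its direction by $O(\sqrt n/p)$, and hence changes $\Lambda_1$ by $O(n^{3/2}/p)$. Without this perturbation, $\Lambda_1$ has mean zero on the event that the column is not constant, as is seen by exchanging $z_{11}$ and $z_{21}$. Thus $E(\Lambda_1|\Theta)\ge p^{-1/4}-O(n^{3/2}/p)$, which suffices.

\step{Design III.}
Let $x\sim F_0$ and $\tilde x\sim F_1$ be independent, and put $M(\omega)=E\{(x-\tilde x)\phi(x)\phi(\tilde x)\}$. By (\ref{int}) and Fubini's theorem,
\[
E(\Lambda_1|\Theta)=\frac{n-1}n\int M(\omega)^2\prod_{i>4}E\{\phi(x_{i1})|\Theta_i\}\,d\nu .
\]
The integrand is nonnegative, so for a lower bound we may restrict $\omega$ to $[1,2]\times[0,1]$. There the product is at least $e^{-49}$, since $|x_{i1}|\le3$.

An antisymmetric polynomial in $(x,\tilde x)$ of degree at most eight in each variable has mean zero. Expanding the exponential in powers of $1/n$ therefore gives, uniformly on this rectangle,
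\[
M(\omega)=\frac{s^8(Ex^9-E\tilde x^9)}{24n^4}+O(n^{-5}).
\]
Hence $E(\Lambda_1|\Theta)\ge cn^{-8}$, which suffices because $p/n^{18}\to\infty$. \qed

\subsection{Power Under Fixed Alternative}

When $B_1$ does not tend to zero, estimating $D$ can affect the limit through the variables $w_i$. The variance formula stated without proof in Feng (2015, Theorem 2(ii)) has no such contribution. We keep the normalization of this Appendix.

\begin{thm}\label{th3}
Assume (A1), (A2) and $B_1=O(1)$. In cases (a) and (b), assume also that the $z_{1a}^4$ are UI over $a$ and $n$. Let $(\tilde G,G_0)$ be centered normal with the covariance of $(\zeta_1,w_1)$, and put
\[
\tilde L_n=|\sqrt n\,b+\tilde G|^2-\tr(\Omega)-\sqrt n\,G_0 .
\]
Then $\sup_t|P(nT_n\le t)-P(\tilde L_n\le t)|\to0$. The power of (\ref{test}) is $P\{\tilde L_n>(1+B_1)q_\alpha\}+o(1)$, and it tends to one if $nB_2/\tau\to\infty$. Under (C2),
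\[
\frac{n(T_n-B_2)}{\{2\tr(\Omega^2)+n\,\var(2b'\zeta_1-w_1)\}^{1/2}}\cd N(0,1).
\]
\end{thm}

\pf The variables $(v'z_1)^4$ with $|v|\le1$ are UI. This follows from (\ref{UI}) in cases (a) and (b), and from the eighth moments in case (c). Hence (\ref{tail}) holds, and so does (\ref{H}).

Since $\Omega\succeq R$, the same fact shows that the variables $(v'x_1u_1-v'b)^2/v'\Omega v$ are UI. The part $v'x_1\varepsilon_1$ was treated in Section 4.1, so the $(v'\zeta_1)^2/v'\Omega v$ are UI. When $b\ne0$, Jensen's inequality gives $w_1^2/B_2^2\le\sum_k(b_k^2/B_2)(x_{1k}^2-1)^2$, which is also UI. As $nB_3+nB_2^2\le Cv_n^2$, Lemma \ref{lind} applies with
\[
l_i=\sqrt n(2b'\zeta_i-w_i)/v_n,\qquad y_i=\zeta_i/\sqrt{v_n},\qquad J=I_p .
\]
The approximating variable has the law of $(\tilde L_n-nB_2)/v_n$, and
\[
\var(\tilde L_n)=2\tr(\Omega^2)+n\,\var(2b'\zeta_1-w_1).
\]
Conditioning on $x_1$ gives $\var(2b'\zeta_1-w_1)\ge4B_3$. With (\ref{Om}), this yields $v_n^2\le\var(\tilde L_n)\le Cv_n^2$. The uniform approximation now follows from (\ref{CW}), and the power formula from (\ref{crit}).

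If $nB_2/\tau\to\infty$, then $v_n\le C(\tau+\sqrt{nB_2\tau})=o(nB_2)$, and Chebyshev's inequality gives consistency. Under (C2), the largest eigenvalue of $\Omega/v_n$ tends to zero by (\ref{Om}). The cumulant bound (\ref{cum}) then gives the normal limit. \qed

\section*{\small References}
{\footnotesize
\begin{description}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statistica Sinica}, {\bf 6}, 311--329.

\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Mathematical Research Letters}, {\bf 8}, 233--248.

\item Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. {\it Journal of the American Statistical Association}, {\bf 105}, 810--819.

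\item Cui, H., Guo, W. and Zhong, W. (2018). Test for high-dimensional regression coefficients using refitted cross-validation variance estimation. {\it The Annals of Statistics}, {\bf 46}, 958--988.

\item Feng, L. (2015). Scalar-invariant test for high-dimensional regression coefficients. arXiv:1502.04528.

\item Feng, L., Zou, C., Wang, Z. and Zhu, L. (2015). Two-sample Behrens--Fisher problem for high-dimensional data. {\it Statistica Sinica}, {\bf 25}, 1297--1312.

\item Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? {\it The Annals of Probability}, {\bf 25}, 1514--1531.

\item Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. {\it Journal of the Royal Statistical Society, Ser.\ B}, {\bf 68}, 477--493.

\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\it The Annals of Mathematical Statistics}, {\bf 23}, 169--192.

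\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association}, {\bf 58}, 13--30.

\item Li, R., Xu, K., Zhou, Y. and Zhu, L. (2023). Testing the effects of high-dimensional covariates via aggregating cumulative covariances. {\it Journal of the American Statistical Association}, {\bf 118}, 2184--2194.

\item Rotar', V. I. (1979). Limit theorems for polylinear forms. {\it Journal of Multivariate Analysis}, {\bf 9}, 511--530.

\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. {\it International Mathematics Research Notices}, {\bf 2015}, 9594--9617.

\item Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. {\it Biometrika}, {\bf 109}, 1117--1132.

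\item Zhao, A., Li, C., Li, R. and Zhang, Z. (2024). Testing high-dimensional regression coefficients in linear models. {\it The Annals of Statistics}, {\bf 52}, 2034--2058.

\item Zhao, P., Song, F. and Ma, H. (2026). Adaptive test procedure for high dimensional regression coefficient. arXiv:2602.07911.

\item Zhao, P. and Yuan, L. (2026). Rank-based maxsum test for high dimensional regression coefficient. arXiv:2603.14231.

\item Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. {\it Journal of the American Statistical Association}, {\bf 106}, 260--274.

\item Zhu, T., Zhang, L. and Zhang, J.-T. (2022). Hypothesis testing in high-dimensional linear regression: a normal-reference scale-invariant test. {\it Statistica Sinica}, {\bf 32}, 1857--1879.
\end{description}}
\end{document}
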